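# RIGHT STATES, ANY PATHS: ENERGY SCORE DILUTION UNDER ARBITRARY TEMPORAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast of a chaotic system can have the correct law at every lead time and still connect its states incorrectly. For jointly Gaussian trajectories with separable covariance, the relative Energy Score (ES) penalty for such an error is known to decay like $1/D$, where $D$ is the effective spatial dimension. We remove every assumption on temporal dependence. For any state law of finite variance and any horizon, the largest possible penalty is, within a universal factor, the penalty for confusing a frozen trajectory with independent states. Its supremum over horizons has exact order $1/D+v^2$, where $v$ measures the fluctuation of the state norm. When $v=o(D^{-1/2})$, the penalty is at most $(1+o(1))/D$, and the constant one is optimal. The known Gaussian expansion also extends to arbitrarily coupled log-concave states. For Gaussian states, a reweighting of the covariance reduces its remainder to order $1/(rD)$, where $r$ is the effective rank, and this order is attained for every spatial spectrum.

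## 1 INTRODUCTION

Long forecasts of chaotic dynamics are judged by their statistics. These include the law of each state and the way successive states depend on one another. The Energy Score of a whole trajectory is strictly proper (Gneiting & Raftery, 2007), so it penalizes errors of both kinds. The two penalties can, however, have very different sizes.

Anonymous (2026, Proposition 1) quantified this for centered Gaussian laws $P,Q$ with covariances $\Sigma_x\otimes\Sigma_t^P$ and $\Sigma_x\otimes\Sigma_t^Q$ and common total variance $t$. If the temporal factors are fixed and $D=(\operatorname{tr}\Sigma_x)^2/\|\Sigma_x\|_F^2\to\infty$, their energy distance satisfies

$$\frac{D_E(P,Q)}{\sqrt{2t}}=\frac{\eta_t^2}{8D}+O(D^{-3/2}),\qquad \eta_t=\frac{\|\Sigma_t^P-\Sigma_t^Q\|_F}{\operatorname{tr}\Sigma_t^P}.\tag{1}$$

Joint Gaussianity excludes the systems that motivate this result. In a deterministic chaotic system each state is a nonlinear function of the previous one, even when individual snapshots look Gaussian. We therefore ask: *given only the laws of the individual states, how large a penalty can ES assign to an error in temporal dependence?*

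**Contributions.**

- **We prove dilution for all finite-variance trajectories.** The upper and lower bounds are explicit, do not depend on the horizon, and have optimal leading constants (Proposition 1).
- **We determine the worst case for every state law and every horizon.** Frozen and independent trajectories attain it up to a universal factor. This yields a necessary and sufficient condition for the $1/D$ rate to hold uniformly over horizons (Proposition 2).
- **We extend equation 1 to arbitrary temporal dependence and find its sharp remainder.** Only individual states need be regular. In the original Gaussian setting, the remainder improves to $O(D^{-2})$ for flat spectra (Propositions 3 and 4).

**Relation to prior work.** Existing high-dimensional expansions place conditions on the joint law. Yan & Zhang (2023) use linear images of independent coordinates, and Langmore (2025) works in a perturbative regime. Lemma 1 of Anonymous (2026) is distribution-free, but it needs six moments, and its remainder bound has order $D^{-3/2}$ in the Gaussian model whatever the spectrum. Our question is closest to that of Bernard & Müller (2020), who fix scalar marginals and bound expected distances over all copulas. We fix high-dimensional marginals and exploit cancellations between those expected distances. Appendix A gives further connections.

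## 2 PROBLEM SETUP: FIXED STATES, ARBITRARY PATHS

Let $X=(X_1,\dots,X_H)\sim P$ and $Y=(Y_1,\dots,Y_H)\sim Q$ be independent trajectories with states in $\mathbb R^d$. Primes denote independent copies and $|\cdot|$ is the Euclidean norm. As in equation 1, we assume throughout that both laws are centered and that

$$\mathbb E|X|^2=\mathbb E|Y|^2=t\in(0,\infty).$$

A common nonzero mean can be subtracted without changing any distance. The letters $c,C$ denote positive universal constants, and $c_K,C_K$ depend only on $K$.

**Relative gap.** Forecasting $Q$ when the truth is $P$ raises the expected ES by half of

$$D_E(P,Q)=2\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|.$$

We study the scale-free quantity $\mathcal E(P,Q)=D_E(P,Q)/\sqrt{2t}$.

**State-space parameters.** For a centered state $Z$ with covariance $\Sigma\ne0$, define its effective dimension, effective rank and radial spread by

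$$D(Z)=\frac{(\operatorname{tr}\Sigma)^2}{\|\Sigma\|_F^2},\qquad r(Z)=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_{\rm op}},\qquad v(Z)=\mathbb E\Big(\frac{|Z|}{\sqrt{\operatorname{tr}\Sigma}}-1\Big)^2.$$

Let $D$ and $r$ be the minima, and $v$ the maximum, over the states $X_h,Y_h$ of nonzero variance. Then $1\le\sqrt D\le r\le D$. Since $v(Z)\le\operatorname{Var}(|Z|^2)/(\operatorname{tr}\Sigma)^2$, Gaussian states have $v\le2/D$.

**Path-space error.** With $\Sigma_P,\Sigma_Q$ the full space–time covariances, put

$$\eta=\sqrt D\,\|\Sigma_P-\Sigma_Q\|_F/t.$$

In the setting of equation 1, the two definitions of $D$ agree and $\eta=\eta_t$. We write $\Pi_H(\mu)$ for the set of all laws of $H$-step trajectories whose states each have law $\mu$. It includes the orbits of every $\mu$-preserving map, started from $\mu$.

## 3 ENERGY SCORE RESOLUTION OF ARBITRARY TEMPORAL DEPENDENCE

**Population resolution.** The first result needs no assumption beyond those of Section 2.

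**Proposition 1** (Distribution-free dilution)**.** *For all $P,Q$ and every horizon,*

$$\frac18\Big(\frac{\eta}{\sqrt D}-6\sqrt{\frac vr}\Big)_+^2\ \le\ \mathcal E(P,Q)\ \le\ \big(D^{-1/4}+2\sqrt v\big)^4.\tag{2}$$

*For every integer $D\ge1$, some pair with identical one-time laws has $v=0$ and $\mathcal E(P,Q)\ge1/(D+1)$.*

If $v=o(D^{-1/2})$, equation 2 gives

$$\eta^2/8-o(1)\le D\,\mathcal E(P,Q)\le1+o(1).$$

The Gaussian leading term is thus a general lower bound, and nonlinear dependence cannot lift the gap above order $1/D$. The constant $1/8$ is optimal by equation 1, and the constant $1$ by the last assertion of the proposition. The proof is in Appendix B.

**Worst-case resolution.** Fix a centered state law $\mu$ of finite positive variance, and let $Z\sim\mu$. Let $P^{\rm fr}$ be the law of the frozen trajectory $(Z,\dots,Z)$. Define

$$\mathcal W_H(\mu)=\sup_{P,Q\in\Pi_H(\mu)}\mathcal E(P,Q),\qquad \mathcal G_H(\mu)=\mathcal E(P^{\rm fr},\mu^{\otimes H}).$$

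The first quantity is an optimization over all pairs of dynamics. The second can be estimated from snapshots alone.

**Proposition 2** (Exact order of the worst case)**.** *For every such $\mu$, the following hold.*

*(a) For every $H\ge2$,*

$$\mathcal G_H(\mu)\le\mathcal W_H(\mu)\le C\,\mathcal G_H(\mu).\tag{3}$$

*(b) Over all horizons,*

$$c\Big(\frac1D+v^2\Big)\le\liminf_{H\to\infty}\mathcal G_H(\mu)\le\sup_H\mathcal W_H(\mu)\le C\Big(\frac1D+v^2\Big).\tag{4}$$

*(c) If $|Z|^2\le K\,\mathbb E|Z|^2$ almost surely, then $\mathcal G_H(\mu)\ge c_K(1/D+v^2)$ for every $H\ge2$.*

Consequently, the gap is $O(1/D)$ uniformly over dynamics and horizons **if and only if** $v=O(D^{-1/2})$. It vanishes uniformly if and only if $D\to\infty$ and $v\to0$. A large effective dimension alone is insufficient. For example, multiplying a Gaussian field by an independent, nonconstant positive amplitude of fixed law leaves $D$ unchanged but keeps $v$ away from zero.

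Part (c) covers bounded attractors. Some tail condition is needed there: a scalar state equal to $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise, has $D=1$ but $\mathcal W_H\to0$ as $p\to0$ for fixed $H$. Proposition 2 is proved in Appendix C.

## 4 RESOLUTION BEYOND COVARIANCE

We next ask when the covariance error determines the gap. Consider two conditions on a state $Z$ with covariance $\Sigma$, each required for all $\theta$:

$$\mathbb E\langle\theta,Z\rangle^4\le K^4(\theta^\top\Sigma\theta)^2,\tag{M}$$

$$\mathbb E e^{\langle\theta,Z\rangle}\le e^{K^2\theta^\top\Sigma\theta/2}.\tag{SG}$$

The most accurate expansion uses a reweighted covariance,

$$\widetilde\Sigma_P=t^{3/4}\,\mathbb E\frac{XX^\top}{|X|^{3/2}},\qquad \tilde\eta=\sqrt D\,\|\widetilde\Sigma_P-\widetilde\Sigma_Q\|_F/t,$$

where the integrand is zero at $X=0$.

**Proposition 3** (Expansion under arbitrary temporal dependence)**.** *The following bounds hold for every horizon.*

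*(a) If $v\le K/D$ and every state satisfies (M), then*

$$\Big|\mathcal E(P,Q)-\frac{\eta^2}{8D}\Big|\le\frac{C_K}{D^{3/2}}.$$

*(b) If $v\le K/D$ and every state satisfies (SG), then*

$$\Big|\mathcal E(P,Q)-\frac{\tilde\eta^2}{8D}\Big|\le\frac{C_K}{rD},\qquad \Big|\mathcal E(P,Q)-\frac{\eta^2}{8D}\Big|\le C_K\Big(\frac{\eta}{D^{3/2}}+\frac1{rD}\Big).$$

*(c) If $P$ and $Q$ are Gaussian laws, separable or not, then*

$$\Big|\mathcal E(P,Q)-\frac{\eta^2}{8D}\Big|\le\frac C{rD}.$$

Part (a) applies to all log-concave states with a universal $K$. Condition (M) is the classical moment comparison for log-concave variables (Borell, 1974). Letwin (2026, Theorem 1.2) proves $\operatorname{Var}(W^\top AW)\le8\|A\|_F^2$ for isotropic log-concave $W$ and symmetric $A$, which gives $v\le8/D$.

Part (b) shows that, once the covariance is correct, every remaining dependence error is suppressed by a further factor $r$. The next result shows that this factor is optimal and that both the reweighting and the stronger tail condition matter.

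**Proposition 4** (Optimality of the remainder)**.**

*(a) For every $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\neq0$ and every $H\ge3$, there are $P,Q\in\Pi_H(\mu)$ with $\eta=\tilde\eta=0$ and $\mathcal E(P,Q)\ge c/(rD)$.*

*(b) For arbitrarily large $D$, there is a law $\mu$ satisfying (M) with $K=2$, $v=0$ and $r=D$, and there are $P,Q\in\Pi_3(\mu)$ with $\eta=\tilde\eta=0$ and $\mathcal E(P,Q)\ge cD^{-3/2}$.*

*(c) For $\mu=\mathcal N(0,I_d)$ and all large $d$, there are $P,Q\in\Pi_2(\mu)$ with $\mathcal E(P,Q)-\eta^2/(8D)\ge cD^{-3/2}$.*

Appendices D and E contain the proofs.

## 5 CONCLUSION

The largest response of the Energy Score to temporal dependence can be read, up to a universal factor, from frozen and independently resampled snapshots. Over long horizons it has order $1/D+v^2$, so dilution holds for all dynamics whose states have sufficiently concentrated norms. These results concern the population gap between laws of equal mean and total variance. We do not analyze finite-ensemble detection budgets, and the best constant in equation 3 remains to be determined.

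## AI USE STATEMENT

An AI system derived the results and wrote the text. No claim rests on numerical experiments.

## A RELATED WORK

**High-dimensional expansions.** Pinson & Tastu (2013) observed the weak response of ES to dependence in simulations. Chakraborty & Zhang (2021) showed that its leading high-dimensional term sees only means and total variances. The covariance coefficient in equation 1 appears in Yan & Zhang (2023). Within their independent-coordinate model, they also obtain order $d^{-2}$ when the first two moments agree. Proposition 3(b) gives this order for flat spectra without any such representation of the trajectory.

**Dependence uncertainty.** The concavity arguments of Bernard & Müller (2020, Theorems 6 and 7), applied to vector states with $\mathbb E|Z|^2=1$, give $\mathcal W_H\le2-\sqrt2\,\mathbb E|Z-Z'|$. This bound is at least of order $v$, whereas the true contribution is $v^2$. Schrott (2026) identifies the couplings of scalar Gaussians farthest from independence in Wasserstein distance. The conditions $v\to0$ and $D\to\infty$ parallel those of Diaconis & Freedman (1984) for nearly Gaussian projections.

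**Tools.** The Gaussian-mixture representation of distance goes back to Schoenberg (1938). The embedding in Appendix C is the one used for joint independence testing by Pfister et al. (2018). The first inequality in equation 5 is the one that normalizes distance correlation (Székely et al., 2007).

Chen & Sanz-Alonso (2026) identified a parity effect for moment tensors, in which sub-Gaussian and Gaussian scales coincide at odd orders. Lemma 6 is an estimate of this kind, and we claim no novelty for it. We prove the form we need directly, using the localization of Eldan (2013) and an information inequality of the type in Russo & Zou (2016).

## B ENERGY-DISTANCE DECOMPOSITION

We write $\|\cdot\|$ for Hilbert norms, including the Frobenius norm of a tensor. For square-integrable Hilbert-valued $U,V$,

$$\|\mathbb E\,U\otimes V\|^2\le\|\mathbb E\,U\otimes U\|\,\|\mathbb E\,V\otimes V\|,\qquad \|\mathbb E\,U\otimes V\|^2\le\|\mathbb E\,U\otimes U\|_{\rm op}\,\mathbb E\|V\|^2.\tag{5}$$

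The first is Cauchy–Schwarz applied to $\mathbb E\langle U,U'\rangle\langle V,V'\rangle$. The second is Cauchy–Schwarz applied to each coordinate of $V$. We also use that the Frobenius norm is monotone on positive semidefinite operators and is bounded there by the trace.

In this appendix and in Appendix D we rescale so that $t=1$. We write $R=|X|$ and $\nu=P-Q$. Every estimate stated for $X$ also holds for $Y$.

**Lemma 1** (From states to trajectories)**.** *We have*

$$\|\Sigma_P\|\le D^{-1/2},\qquad \|\Sigma_P\|_{\rm op}\le1/r,\qquad \mathbb E(R-1)^2\le v.$$

*If all states satisfy (M), then also $\mathbb E\langle X,X'\rangle^4\le K^8/D^2$.*

*Proof.* Omit zero states and write $X_h=\sqrt{w_h}Z_h$, with $\mathbb E|Z_h|^2=1$ and $\sum_hw_h=1$. Minkowski's inequality gives

$$\|\langle X,X'\rangle\|_{L^p}\le\sum_hw_h\|\langle Z_h,Z_h'\rangle\|_{L^p}.$$

For $p=2$ this is the first claim. For a state satisfying (M), with covariance $\Sigma$,

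$$\mathbb E\langle Z,Z'\rangle^4\le K^4\,\mathbb E(Z^\top\Sigma Z)^2\le K^8\|\Sigma\|^4,$$

where the last step is Minkowski's inequality in an eigenbasis. Taking $p=4$ gives the last claim.

Next, $\|\langle\theta,X\rangle\|_{L^2}\le r^{-1/2}\sum_h\sqrt{w_h}|\theta_h|\le r^{-1/2}|\theta|$. Finally, concavity gives $R\ge\sum_hw_h|Z_h|$, so $\mathbb E(R-1)^2=2-2\mathbb ER\le\sum_hw_hv(Z_h)\le v$. □

Write $1-\sqrt{1-z}=\sum_{k\ge1}\alpha_kz^k$ for $|z|\le1$. The coefficients are positive and sum to one, and $\alpha_1=1/2$, $\alpha_2=1/8$, $\alpha_3=1/16$.

For $k\ge1$, $p=k-1/2$ and $u>0$, let $\chi_k(u)$ be the function $s\mapsto e^{-su^2}$ in $L^2\big((0,\infty),2^ps^{p-1}ds/\Gamma(p)\big)$. The gamma integral gives $\|\chi_k'(u)\|^2=p(p+1)u^{-2p-2}$ and

$$\langle\chi_k(u),\chi_k(u')\rangle=\Big(\frac2{u^2+u'^2}\Big)^p,\qquad \|\chi_k(u)-\chi_k(1)\|\le\sqrt3\,|u^{-p}-1|.\tag{6}$$

The inequality follows by integrating $\|\chi_k'\|$. Define $\Phi_k(P)=\mathbb E[\chi_k(R)\otimes X^{\otimes k}]$. The integrand has norm $\sqrt R$ and is set to zero at $X=0$.

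**Lemma 2** (Nonnegative decomposition)**.** *We have $\mathcal E(P,Q)=\sum_{k\ge0}\mathcal E_k$, where*

$$\mathcal E_0=\frac1{2\sqrt{2\pi}}\int_0^\infty\Big(\int e^{-s|x|^2}d\nu\Big)^2\frac{ds}{s^{3/2}},\qquad \mathcal E_k=\alpha_k\|\Phi_k(P)-\Phi_k(Q)\|^2\quad(k\ge1).$$

*Moreover, $\mathcal E_0\le10v^2$ and $\mathcal E_1\le16v/r+4v^2$.*

*Proof.* Put $\sigma=(|x|^2+|y|^2)^{1/2}$ and $z=2\langle x,y\rangle/\sigma^2\in[-1,1]$, with $z=0$ if $\sigma=0$. Then

$$-|x-y|=-\sigma+\sum_{k\ge1}\alpha_k\sigma z^k.\tag{7}$$

The series is dominated by $\sigma$, so we may integrate termwise against $\nu\otimes\nu/\sqrt2$. By equation 6, its $k$th term gives $\mathcal E_k$. The term $-\sigma$ gives $\mathcal E_0$, because $\nu$ has mass zero and

$$\sqrt q=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sq})\frac{ds}{s^{3/2}}.\tag{8}$$

To bound $\mathcal E_0$, set

$$h_s(u)=e^{-su^2}-e^{-s}+se^{-s}(u^2-1)\ge0.\tag{9}$$

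Then $h_s(1)=h_s'(1)=0$ and $h_s''(u)=(4s^2u^2-2s)e^{-su^2}+2se^{-s}$. This second derivative is at most $(4e^{-3/2}+2)s\le3s$ everywhere, and at most $64e^{-2}+2/e\le12$ for $u\ge1/2$. For $u<1/2$ we have $h_s(u)\le1\le4(u-1)^2$. Thus

$$0\le\mathbb Eh_s(R)\le v\min(3s/2,6).$$

Since $\int e^{-s|x|^2}d\nu=\mathbb Eh_s(|X|)-\mathbb Eh_s(|Y|)$, integration gives $\mathcal E_0\le48v^2/(2\sqrt{2\pi})\le10v^2$.

For $\mathcal E_1$, centering gives $\Phi_1(P)=\mathbb E[(\chi_1(R)-\chi_1(1))\otimes X]$. On $\{R\ge1/3\}$, equation 6 bounds the first factor by $\sqrt3|R-1|/(R+\sqrt R)\le2|R-1|$. On $\{R<1/3\}$, the whole integrand has norm at most $\sqrt3(\sqrt R-R)\le\sqrt3/4\le(R-1)^2$. Equation 5 and Lemma 1 now yield $\|\Phi_1(P)\|\le2\sqrt{v/r}+v$, and the bound on $\mathcal E_1$ follows. □

**Proof of Proposition 1.** *Upper bound.* The terms with $k\ge2$ in equation 7 satisfy

$$0\le\sum_{k\ge2}\alpha_k\sigma z^k=\frac{\sigma z^2}{2(1+\sqrt{1-z})^2}\le\frac{2\langle x,y\rangle^2}{\sigma^3}\le\frac{\langle x,y\rangle^2}{\sqrt2\,(|x||y|)^{3/2}}.$$

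Dropping the two negative cross terms of $\nu\otimes\nu$ gives

$$\sum_{k\ge2}\mathcal E_k\le\tfrac12\big(\|\widetilde\Sigma_P\|^2+\|\widetilde\Sigma_Q\|^2\big).$$

For every $\epsilon>0$,

$$\sqrt R\le\frac{1+R}2=R^2+\frac32R(1-R)+\frac12(1-R)^2\le(1+\epsilon)R^2+\Big(\frac12+\frac9{16\epsilon}\Big)(1-R)^2.$$

Multiply by the projection $XX^\top/R^2$ on $\{R>0\}$ and take expectations. By Lemma 1,

$$\|\widetilde\Sigma_P\|\le\inf_{\epsilon>0}\Big[(1+\epsilon)D^{-1/2}+\Big(\frac12+\frac9{16\epsilon}\Big)v\Big]\le\Big(D^{-1/4}+\frac34\sqrt v\Big)^2.$$

Lemma 2 and $r\ge\sqrt D$ then give

$$\mathcal E\le\Big(D^{-1/4}+\frac34\sqrt v\Big)^4+\frac{16v}{\sqrt D}+14v^2\le(D^{-1/4}+2\sqrt v)^4,$$

where the last step compares binomial coefficients.

*Lower bound.* Contracting $\Phi_2(P)$ with the unit vector $\chi_2(1)$ gives $\Sigma_P+\mathbb E[f(R)XX^\top]$, where $f(u)=(2/(1+u^2))^{3/2}-1$. We have $u|f(u)|\le3|u-1|$. For $u\le1$ this follows from $|f'|\le3$, and for $u\ge1$ from $|f(u)|\le1-u^{-3}\le3(1-1/u)$. Hence

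$$\|\mathbb E f(R)XX^\top\|^2=\mathbb E f(R)f(R')\langle X,X'\rangle^2\le\mathbb E f(R)^2X^\top\Sigma_PX\le9v/r.$$

It follows that $\sqrt{8\mathcal E}\ge\sqrt{8\mathcal E_2}\ge\|\Sigma_P-\Sigma_Q\|-6\sqrt{v/r}$.

*Sharpness.* Let $n=D+1$, and let $\mu$ be uniform on the unit vertices $(u_i)_{i\in\mathbb Z/n}$ of a regular simplex centered at the origin of $\mathbb R^D$. This law is isotropic and has $v=0$. Take $H=n$, $X_h=u_I/\sqrt n$ and $Y_h=u_{J+h}/\sqrt n$, with $I,J$ independent and uniform.

Since $\sum_iu_i=0$, we have $\langle X,Y\rangle=0$ and $|X-Y|=\sqrt2$. Each of $|X-X'|$ and $|Y-Y'|$ equals $\sqrt{2n/(n-1)}$ with probability $1-1/n$, and zero otherwise. Therefore $\mathcal E=2-2\sqrt{1-1/n}\ge1/n$. □

## C DERIVATION OF THE WORST-CASE RESOLUTION

We first work with one Gaussian kernel. The main observation is that the covariance of a trajectory's kernel feature is a difference of two embedded couplings of twice the length. This leads to an inequality that bounds all horizons at once.

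Fix $s>0$ and a Hilbert-valued feature map with $\langle\phi(x),\phi(y)\rangle=e^{-s|x-y|^2}$. For $P\in\Pi_n(\mu)$, let

$$m_s(P)=\mathbb E[\phi(X_1)\otimes\cdots\otimes\phi(X_n)].$$

By equation 8,

$$D_E(P,Q)=\frac1{2\sqrt\pi}\int_0^\infty\|m_s(P)-m_s(Q)\|^2\frac{ds}{s^{3/2}}.\tag{10}$$

Write $\mathbb E\phi(Z)=ae$, with $\|e\|=1$ and $a=(\mathbb Ee^{-s|Z-Z'|^2})^{1/2}\in(0,1)$. Decompose

$$\phi=ge+\psi,\qquad \psi\perp e,\qquad g=a+\delta.$$

Then $0<g\le1$ and $\|\psi\|^2=1-g^2$, and both $\delta$ and $\psi$ have mean zero under $\mu$. With expectations under $\mu$, set

$$L=\frac1{1-a},\qquad b=\|\mathbb E\,\psi\otimes\psi\|,\qquad \tau(x)=xb+\mathbb E\min(x^2\delta^2,x|\delta|).$$

The function $\tau$ is increasing and satisfies $\tau(2x)\le4\tau(x)$. Also $\tau(1)>0$, because $\phi(Z)$ is not constant.

**Lemma 3** (Bound for all couplings)**.** *For every $n\ge1$ and $P\in\Pi_n(\mu)$,*

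$$\|m_s(P)-m_s(\mu^{\otimes n})\|\le36\,\tau(\min(n,L)).$$

*Proof.* Let $\Lambda$ be the smallest constant that can replace $36$ for all $n$ and $P$. It is finite, since $\Lambda\le2/\tau(1)$.

Fix $n$ and $P$, and put $x=\min(n,L)$, so that $\sum_{j=0}^{n-1}a^j\le x$. Let $F_h=\phi(X_1)\otimes\cdots\otimes\phi(X_{h-1})$, with $F_1=1$, and let $\bar F_h=F_h-\mathbb EF_h$.

For $h\geq2$, both $\mathbb E[F_h\otimes F_h]$ and $\mathbb EF_h\otimes\mathbb EF_h$ are embeddings of laws in $\Pi_{2(h-1)}(\mu)$. The first repeats a block of states, and the second concatenates two independent blocks. Hence

$$\|\mathbb E\,\bar F_h\otimes\bar F_h\|\le2\Lambda\tau(2x)\le8\Lambda\tau(x)=:\kappa.$$

Telescoping gives

$$m_s(P)-(ae)^{\otimes n}=\sum_{h=1}^na^{n-h}\,\mathbb E\big[\bar F_h\otimes\big(\psi(X_h)+\delta(X_h)e\big)\big]\otimes e^{\otimes(n-h)}.$$

The terms containing $\psi$ are mutually orthogonal: for $h<h'$, their factors in position $h'$ lie in $\mathbb Re$ and $e^\perp$, respectively. By equation 5, their sum has squared norm at most $x\kappa b\le\kappa\tau(x)$.

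For the terms containing $\delta$, split according to whether $x|\delta|\le1$. Equation 5 and $\|\bar F_h\|\le2$ give

$$\|\mathbb E\,\bar F_h\delta(X_h)\|\le\big(\kappa\,\mathbb E\delta^2\mathbf 1_{x|\delta|\le1}\big)^{1/2}+2\mathbb E|\delta|\mathbf 1_{x|\delta|>1}\le\frac{\sqrt{\kappa\tau(x)}+2\tau(x)}x.$$

Summing, we obtain

$$\|m_s(P)-(ae)^{\otimes n}\|\le2\sqrt{\kappa\tau(x)}+2\tau(x)=(2\sqrt{8\Lambda}+2)\,\tau(x).$$

Thus $\Lambda\le2\sqrt{8\Lambda}+2$, which implies $\Lambda\le(\sqrt8+\sqrt{10})^2<36$. □

**Lemma 4** (The frozen coupling attains the bound)**.** *Let $\epsilon(s)=\|m_s(P^{\rm fr})-m_s(\mu^{\otimes H})\|$. If $2\le H\le L$, then $\tau(H)\le C\epsilon(s)$.*

*Proof.* Decompose $\mathbb E\phi^{\otimes H}-(ae)^{\otimes H}$ orthogonally according to which factors lie in $e^\perp$. The components with no such factor, and those with exactly two, give

$$\mathbb Eg^H-a^H\le\epsilon(s),\qquad \frac H2\,\|\mathbb E\,g^{H-2}\psi\otimes\psi\|\le\epsilon(s).\tag{11}$$

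Here we used $\binom H2\ge H^2/4$.

The hypothesis says that $a\ge1-1/H$. For $y\ge a-1/(2H)$ we therefore have

$$y^{H-2}\ge\Big(1-\frac3{2H}\Big)^H\ge\frac1{16}.\tag{12}$$

By Taylor's theorem, $g^H-a^H-Ha^{H-1}\delta\ge H^2\delta^2/64$ when $|\delta|\le1/(2H)$. By convexity, the left side is at least $H|\delta|/128$ otherwise. Taking expectations,

$$\mathbb E\min(H^2\delta^2,H|\delta|)\le128\,\epsilon(s).\tag{13}$$

It remains to bound $Hb$. Let $A=\{\delta\ge-1/(2H)\}$. Equations 11 and 12 give $H\|\mathbb E\,\mathbf 1_A\psi\otimes\psi\|\le32\epsilon(s)$. On $A^c$,

$$H\|\psi\|^2\le2H(1-g)\le2+2H|\delta|\le6H|\delta|\le12\min(H^2\delta^2,H|\delta|).$$

Equation 13 bounds this contribution by $C\epsilon(s)$ as well. □

**Proof of Proposition 2.** *(a)* Only the second inequality needs proof. Let $P,Q\in\Pi_H(\mu)$ and $\Delta(s)=\|m_s(P)-m_s(Q)\|$. The function $a(s)$ is continuous and strictly decreasing from one. Define $s_0$ by $a(s_0)=1-1/H$, with $s_0=\infty$ if there is no solution.

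For $s\le s_0$ we have $L\ge H$, so Lemmas 3 and 4 give

$$\Delta(s)\le72\tau(H)\le C\epsilon(s).$$

Suppose now that $s_0<\infty$ and $s\in[s_0/2,s_0]$. Jensen's inequality gives $a(s)\le a(s_0)^{1/2}\le1-1/(2H)$, so $H\le L\le2H$. Repeating each trajectory $2^j$ times multiplies all squared distances by $2^j$ and produces laws in $\Pi_{2^jH}(\mu)$. Applying Lemma 3 to these laws at scale $s$, and then Lemma 4, yields

$$\Delta(2^js)\le72\tau(2H)\le C\epsilon(s)\qquad(j\ge1).$$

Consequently,

$$\int_{s_0}^\infty\Delta(s)^2\frac{ds}{s^{3/2}}=\sum_{j\ge1}2^{-j/2}\int_{s_0/2}^{s_0}\Delta(2^js)^2\frac{ds}{s^{3/2}}\le C\int_{s_0/2}^{s_0}\epsilon(s)^2\frac{ds}{s^{3/2}}.$$

Equation 10 now gives $D_E(P,Q)\le C\,D_E(P^{\rm fr},\mu^{\otimes H})$.

*(b) and (c).* The upper bound is Proposition 1. For the lower bounds, normalize $\mathbb E|Z|^2=1$ and divide trajectories by $\sqrt H$. The frozen and independent laws have $\eta^2=1-1/H\ge1/2$. Proposition 1 gives

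$$\sqrt{8\mathcal G_H}\ge(2D)^{-1/2}-6\sqrt v\,D^{-1/4}\ge\tfrac12D^{-1/2}-Cv.$$

Thus $1/D\le C(\mathcal G_H+v^2)$, and it suffices to bound $\mathcal G_H$ below by a multiple of $v^2$. By Lemma 2,

$$\mathcal G_H\ge c\int_1^2J_H(s)^2ds,\qquad J_H(s)=\mathbb Ee^{-s|Z|^2}-\big(\mathbb Ee^{-s|Z|^2/H}\big)^H.$$

As $H\to\infty$, $J_H(s)$ converges to $\mathbb Eh_s(|Z|)$, with $h_s$ as in equation 9. The inequality $e^{-y}-1+y\ge y^2/(2+|y|)$, applied at $y=s(u^2-1)$, gives

$$h_s(u)\ge\frac{s^2e^{-s}}{2+s}(u-1)^2.$$

Fatou's lemma yields $\liminf_H\mathcal G_H\ge cv^2$, proving (b).

For $H\ge2$, Jensen's inequality gives $J_H(s)\ge J_2(s)=\operatorname{Var}(e^{-s|Z|^2/2})$. For $s\in[1,2]$, the derivative of $q\mapsto e^{-sq/2}$ has modulus at least $c_K$ on $[0,K]$. Under the hypothesis of (c), therefore, $J_H(s)\ge c_K\operatorname{Var}(|Z|^2)\ge c_Kv$. □

## D ENERGY-DISTANCE EXPANSION

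**Lemma 5** (Reduction to third and fourth moments)**.** *Let $t=1$, and suppose that $\|\mathbb EX^{\otimes4}\|\le B$ and $\|\mathbb EY^{\otimes4}\|\le B$. Then*

$$\Big|\mathcal E-\frac18\|\widetilde\Sigma_P-\widetilde\Sigma_Q\|^2\Big|\le C\Big(v^2+\frac vr+B^2+\|\mathbb EX^{\otimes3}\|^2+\|\mathbb EY^{\otimes3}\|^2\Big).$$

*Proof.* Lemma 2 handles $\mathcal E_0$ and $\mathcal E_1$. Write $u=|x|$ and $u'=|y|$, and note that $\mathbb P(R<1/3)\le9v/4$.

*The term $k=2$.* We have

$$\|\widetilde\Sigma_P-\widetilde\Sigma_Q\|^2-8\mathcal E_2=\iint\langle x,y\rangle^2w\,d\nu\,d\nu,\qquad w=(uu')^{-3/2}-\Big(\frac2{u^2+u'^2}\Big)^{3/2}.$$

The inequality $1-q^{3/2}\le\frac32(1-q)$ gives

$$0\le w\le(uu')^{-3/2}\min\Big(1,\ \frac32\,\frac{(u-u')^2}{u^2+u'^2}\Big).$$

If $\max(u,u')\ge1/3$, it follows that

$$w\le C\Big(\frac{(u-1)^2}{u^2}+\frac{(u'-1)^2}{u'^2}\Big).$$

Here we use the second entry of the minimum when both radii are at least $1/3$, and the first entry otherwise. Averaging $\langle x,y\rangle^2$ over $y$ under either law gives at most $u^2/r$. This region therefore contributes at most $Cv/r$. On the remaining region, $\langle x,y\rangle^2w\le1$, and the contribution is at most $Cv^2$.

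*The term $k=3$.* Let $f=(\chi_3(R)-\chi_3(1))\mathbf 1_{R\ge1/3}$. By equation 6, $\|f\|\le C\min(|R-1|,1)$. The tensor $\Phi_3(P)$ differs from

$$\chi_3(1)\otimes\mathbb EX^{\otimes3}+\mathbb E[f\otimes X^{\otimes3}]$$

by at most $2\mathbb P(R<1/3)\le Cv$ in norm. Since $\mathbb E\langle X,X'\rangle^4\le B^2$, the inequalities of Hölder and Young give

$$\|\mathbb E\,f\otimes X^{\otimes3}\|^2=\mathbb E\langle f,f'\rangle\langle X,X'\rangle^3\le(\mathbb E\|f\|^4)^{1/2}B^{3/2}\le C(v^2+B^2).$$

Thus $\mathcal E_3$ satisfies the required bound.

*The terms $k\ge4$.* In equation 7, $|\sum_{k\ge4}\alpha_k\sigma z^k|\le\sigma z^4$. This is at most $C\langle x,y\rangle^4$ if $\max(u,u')\ge1/3$, and at most one otherwise. Also $\mathbb E\langle X,Y\rangle^4=\langle\mathbb EX^{\otimes4},\mathbb EY^{\otimes4}\rangle\le B^2$. Hence $\sum_{k\ge4}\mathcal E_k\le C(B^2+v^2)$. □

The next auxiliary estimate controls the third moments. Its antecedents are discussed in Appendix A.

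**Lemma 6** (Sub-Gaussian third moments)**.** *If a random vector $\xi$ satisfies $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{\theta^\top S\theta/2}$ for all $\theta$, with $S\succeq0$, then*

$$\|\mathbb E\xi^{\otimes3}\|^2\le C\|S\|_{\rm op}\|S\|^2.$$

*Proof.* Call a vector 1-sub-Gaussian if the hypothesis holds with $S=I$. Such a vector is centered and has covariance at most $I$. Its conditional expectations are also 1-sub-Gaussian. Below, $G$ is a standard Gaussian vector independent of the others.

*Step 1: an information bound.* Let $V$ be 1-sub-Gaussian, let $U$ be square-integrable and arbitrarily coupled to $V$, and put $m(U+G)=\mathbb E[V\mid U+G]$. A Gaussian shift, conditionally on $(U,V)$, gives

$$\mathbb E\,e^{\langle m(U+G),V\rangle-|m(U+G)|^2/2-\langle U,G\rangle-|U|^2/2}=\mathbb E\,e^{\langle m(G),V\rangle-|m(G)|^2/2}\le1.$$

Jensen's inequality yields

$$\mathbb E\big|\mathbb E[V\mid U+G]\big|^2\le\mathbb E|U|^2.\tag{14}$$

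*Step 2: the case $S=I$.* We show that every 1-sub-Gaussian $W$ satisfies

$$\|\mathbb EW^{\otimes3}\|\le25\,(\mathbb E|W|^2)^{1/2}.\tag{15}$$

Conditional expectations on increasing finite partitions approximate $W$ in $L^3$, so we may assume that $W$ is bounded.

Let $O_s=sW+\sqrt sG$. Its density relative to $\mathcal N(0,sI)$ is $\ell_s(o)=\mathbb Ee^{\langle o,W\rangle-s|W|^2/2}$. The conditional mean, covariance and third central moment of $W$ given $O_s=o$ are

$$m_s=\nabla\log\ell_s,\qquad A_s=\nabla m_s,\qquad T_s=\nabla A_s.$$

Both $\ell_s$ and $\ell_sm_s=\nabla\ell_s$ are annihilated by $\partial_s+\frac12\Delta$, where $\Delta$ is the Laplacian. The product rule then gives

$$\big(\partial_s+\tfrac12\Delta\big)(\ell_s|m_s|^2)=\ell_s\|A_s\|^2.$$

Boundedness of $W$ permits integration against $\mathcal N(0,sI)$. Using $m_0(0)=0$ and equation 14,

$$\int_0^{1/2}\mathbb E\|A_s(O_s)\|^2ds=\mathbb E|m_{1/2}(O_{1/2})|^2\le\tfrac12\mathbb E|W|^2.$$

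Choose $s\in[1/4,1/2]$ with $\mathbb E\|A_s(O_s)\|^2\le2\mathbb E|W|^2$, and let $m,A,T$ denote the values at $O_s$. Gaussian integration by parts gives $\mathbb ET=s^{-1/2}\mathbb E[G\otimes A]$. Therefore

$$\mathbb EW^{\otimes3}=\mathbb Em^{\otimes3}+3\operatorname{Sym}\mathbb E[m\otimes A]+s^{-1/2}\mathbb E[G\otimes A],$$

where $\operatorname{Sym}$ averages over permutations of the indices. By equation 5,

$$\|\mathbb EW^{\otimes3}-\mathbb Em^{\otimes3}\|\le5(2\mathbb E|W|^2)^{1/2}.$$

The vector $m$ is 1-sub-Gaussian, has the same almost-sure bound as $W$, and satisfies $\mathbb E|m|^2\le\frac12\mathbb E|W|^2$. Iterating, the third moments tend to zero and the errors form a geometric series. Since $5\sqrt2/(1-2^{-1/2})<25$, equation 15 follows.

*Step 3: general $S$.* Restrict to the range of $S$ and diagonalize it, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. Put $W=S^{-1/2}\xi$ and $\kappa_{ijk}=\mathbb EW_iW_jW_k$.

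For a given $N$, let $U=(W_1,\dots,W_N)$, $O=U+G$ and $V=\mathbb E[W\mid O]$. Since $W$ is centered,

$$\mathbb E[O\otimes O\otimes V]=\mathbb E[U\otimes U\otimes W].$$

By Cauchy–Schwarz, $(O,V)/2$ is 1-sub-Gaussian. By equation 14, $\mathbb E|(O,V)|^2\le3N$. Equation 15 thus gives

$$\sum_{i,j\le N}\sum_k\kappa_{ijk}^2\le CN.$$

Set $\beta_j=\sum_{i\le j}\sum_k\kappa_{ijk}^2$, so that $\sum_{j\le N}\beta_j\le CN$ for every $N$. Symmetry and summation by parts give

$$\|\mathbb E\xi^{\otimes3}\|^2\le6\sum_{i\le j\le k}\lambda_i\lambda_j\lambda_k\kappa_{ijk}^2\le6\lambda_1\sum_j\lambda_j^2\beta_j\le C\lambda_1\sum_j\lambda_j^2.\qquad\square$$

**Proof of Proposition 3.** Integrating the sub-Gaussian tail bound shows that (SG) implies (M) with constant $2K$. In all three parts, Lemma 1 therefore allows $B\le C_K/D$ in Lemma 5. Hence

$$\Big|\mathcal E-\frac{\tilde\eta^2}{8D}\Big|\le\frac{C_K}{rD}+C\|\mathbb EX^{\otimes3}\|^2+C\|\mathbb EY^{\otimes3}\|^2.\tag{16}$$

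Let $f=(R^{-3/2}-1)\mathbf 1_{R\ge1/3}$, so that $\mathbb Ef^2\le Cv$. We have

$$\|\widetilde\Sigma_P-\Sigma_P\|\le\|\mathbb EfXX^\top\|+\mathbb P(R<1/3).\tag{17}$$

By equation 5, the right side is at most $C\sqrt{vB}+Cv\le C_K/D$. Thus

$$|\tilde\eta-\eta|\le C_KD^{-1/2}.\tag{18}$$

Lemma 1 also gives $\eta\le2$.

*(a)* Hölder's inequality gives $\|\mathbb EX^{\otimes3}\|^2=\mathbb E\langle X,X'\rangle^3\le B^{3/2}$. Combine this with equations 16 and 18 and $r\ge\sqrt D$.

*(b)* Write $X_h=\sqrt{w_h}Z_h$ as in Lemma 1, and let $\Sigma_h$ be the covariance of $Z_h$. By Hölder's inequality, any triple $(Z_h,Z_i,Z_j)$ satisfies the hypothesis of Lemma 6 with $S=3K^2\operatorname{diag}(\Sigma_h,\Sigma_i,\Sigma_j)$. This matrix has $\|S\|_{\rm op}\|S\|^2\le C_K/(rD)$. Therefore

$$\|\mathbb EX^{\otimes3}\|^2=\sum_{h,i,j}w_hw_iw_j\|\mathbb E\,Z_h\otimes Z_i\otimes Z_j\|^2\le\frac{C_K}{rD}.$$

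Equation 16 gives the first claim, and equation 18 then gives the second.

*(c)* Part (b) applies with $K=2$, so it suffices to improve equation 18. We have $|f+\frac32(R-1)|\le C(R-1)^2$ and $\mathbb E(R-1)=-\frac12\mathbb E(R-1)^2$. Hence $|\mathbb Ef|\le C/D$.

For Gaussian $X$ and symmetric $A$, $\operatorname{Var}(X^\top AX)\le2\|A\|^2/r^2$. By duality,

$$\|\mathbb EfXX^\top\|\le|\mathbb Ef|\,\|\Sigma_P\|+\frac{\sqrt{2\mathbb Ef^2}}r\le\frac C{r\sqrt D}.$$

Moreover, $\mathbb E(R^2-1)^4=12\|\Sigma_P\|^4+48\operatorname{tr}\Sigma_P^4\le60/D^2$, so $\mathbb P(R<1/3)\le C/D^2$. Equation 17 now gives $|\tilde\eta-\eta|\le C/r$, which proves the claim. □

## E EXTREMAL EXAMPLES

**Proof of Proposition 4.** Parts (a) and (b) share a construction. Let $W$ be a random vector with $\mathbb E|W|^2=1$. Let $\varepsilon_1,\varepsilon_2$ be independent uniform signs, independent of $W$, and let $\mu$ be the law of $\varepsilon_1W$. For $H\ge3$, let $s_1,\dots,s_H$ cycle through $\varepsilon_1,\varepsilon_2,\varepsilon_1\varepsilon_2$. Take $P$ to be the law of

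$$X=H^{-1/2}(s_1W,\dots,s_HW),$$

and $Q$ the law of $-X$. Up to the common factor $H^{-1/2}$, both belong to $\Pi_H(\mu)$. They agree on all even functions, so $\eta=\tilde\eta=0$.

The expectation $\mathbb Es_hs_is_j$ is one if the three indices have different types, and zero otherwise. Each type occurs at least $H/5$ times. Since $\Phi_3(Q)=-\Phi_3(P)$, contraction with $\chi_3(1)$ gives

$$\mathcal E\ge\frac14\|\Phi_3(P)\|^2\ge c\,\Big\|\mathbb E\Big(\frac2{1+|W|^2}\Big)^{5/2}W^{\otimes3}\Big\|^2.\tag{19}$$

*(a)* Normalize $\operatorname{tr}\Sigma=1$. Write $\xi\sim\mathcal N(0,\Sigma)$ in an eigenbasis of the range of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Take $W=\operatorname{sgn}(\xi_1)\xi$, so that $\varepsilon_1W\sim\mathcal N(0,\Sigma)$. The $(1,j,j)$ entry of the tensor in equation 19 is

$$\mathbb E\Big(\frac2{1+|\xi|^2}\Big)^{5/2}|\xi_1|\xi_j^2.$$

Under the probability measure with density proportional to $|\xi_1|\xi_j^2$, the mean of $|\xi|^2$ is $1+\lambda_1+2\lambda_j\le4$. By Jensen's inequality, the entry is at least $(2/5)^{5/2}\,\mathbb E|\xi_1|\xi_j^2\ge c\sqrt{\lambda_1}\lambda_j$. Summing squares gives

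$$\mathcal E\ge c\lambda_1\sum_j\lambda_j^2=\frac c{rD}.$$

*(b)* Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^n$, and put

$$W=\sqrt{\frac n{n-1}}\Big(\vartheta\vartheta^\top-\frac In\Big).$$

This is a unit vector in the space of traceless symmetric matrices, of dimension $d=(n-1)(n+2)/2$. For $A$ in this space, the polar decomposition of a standard Gaussian vector gives

$$\mathbb E(\vartheta^\top A\vartheta)^2=\frac{2\|A\|^2}{n(n+2)},\qquad \mathbb E(\vartheta^\top A\vartheta)^4\le\frac{60\|A\|^4}{n(n+2)(n+4)(n+6)}.$$

Thus $\mu$ has $r=D=d$ and $v=0$, and it satisfies (M) with $K=2$. Finally,

$$\|\mathbb EW^{\otimes3}\|^2=\Big(\frac n{n-1}\Big)^3\mathbb E\Big(\vartheta_1^2-\frac1n\Big)^3=\frac{8+o(1)}{n^3}.$$

Equation 19 gives $\mathcal E\ge cD^{-3/2}$ for large $n$.

*(c)* Rescale so that $Z\sim\mathcal N(0,I_d/d)$, and put $R=|Z|$. Let $S=1$ if $R\ge1$ and $S=-1$ otherwise, so that $SZ$ has the law of $Z$. Let $P$ and $Q$ be the laws of $(Z,SZ)/\sqrt2$ and $(Z,Z)/\sqrt2$. Rotational symmetry gives

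$$\eta=\sqrt2\,\mathbb E[R^2\mathbf 1_{R<1}],\qquad \tilde\eta=\sqrt2\,\mathbb E[\sqrt R\,\mathbf 1_{R<1}].$$

Since $\sqrt d\,(R-1)$ converges in law to $\mathcal N(0,1/2)$, we have $\eta\to1/\sqrt2$ and, for large $d$,

$$\tilde\eta-\eta\ge\sqrt2\,\mathbb E[R(1-R)_+]\ge cd^{-1/2}.$$

Proposition 3(b), with $r=D=d$, now gives

$$\mathcal E-\frac{\eta^2}{8D}\ge\frac{\tilde\eta^2-\eta^2}{8d}-\frac C{d^2}\ge cd^{-3/2}$$

for all large $d$. □
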